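# The Optimal Recovery Radius of Semidefinite Power Flow Relaxations on Lossless Rings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Madani, Lavaei and Baldick showed that a semidefinite program (SDP) with a fixed linear objective solves the power flow problem when the voltage angles are small enough. We determine how small the angles must be for the best objective. The network is a ring of $n$ identical lossless lines, with unit voltage magnitudes and active injections specified at the buses. The objective is any Hermitian matrix that does not depend on the measured values. We prove that the largest $\gamma$ for which one objective recovers every state with angles in $[-\gamma,\gamma]$ is $(3\pi/4+o(1))\ln\ln n/\ln n$. Thus no objective has a recovery radius independent of the network size, although these equations are solved by a scalar bisection for every $\gamma<\pi/4$. The optimum is attained asymptotically by a fractional power of the network Laplacian, with exponent slightly above $1/2$. Objectives that couple only buses at bounded distance, including the two standard choices, have radius $O(n^{-1/3})$. The impossibility bound also holds, for the same type of measurements, on a class of lossless meshed networks that includes tori.**

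## I. Introduction

The power flow (PF) problem asks for the vector $\mathbf v$ of complex bus voltages of a network, given quadratic measurements of $\mathbf v$. These measurements are linear in $\mathbf W=\mathbf v\mathbf v^*$. Madani, Lavaei and Baldick [1] proposed to minimize a linear function $\langle\mathbf M,\mathbf W\rangle$ over all positive semidefinite matrices that fit the data. They proved that, for a large class of matrices $\mathbf M$, this SDP recovers every state in some neighborhood of the flat profile $\mathbf 1$. They also showed that choosing $\mathbf M$ to recover a prescribed list of states is a convex problem.

### A. Recovery Radius

The neighborhood in [1] depends on the network and on $\mathbf M$, and its size is not estimated there. This leaves two questions:

- Can $\mathbf M$ be designed so that the permitted angles do not shrink as the network grows?
- How much can design gain over the two choices used in [1], namely $-\mathbf B$ and $\mathbf Y^*\mathbf Y$? Here $\mathbf Y$ is the admittance matrix and $\mathbf B$ is its imaginary part.

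We answer both for the classical PF problem on a ring of identical lossless lines, where every bus other than the reference bus is a PV bus and all magnitudes equal one. The PF equations on this network are easy to solve, so any failure is due to the relaxation. The *recovery radius* $\rho(\mathbf M)$ is the supremum of those $\gamma$ for which all states with angles in $[-\gamma,\gamma]$ are recovered.

### B. Contributions

Our main result is that, on the $n$-bus ring,

$$\sup_{\mathbf M}\rho(\mathbf M)=\Big(\frac{3\pi}{4}+o(1)\Big)\frac{\ln\ln n}{\ln n},$$

where the supremum runs over all Hermitian matrices. An explicit fractional power of $-\mathbf B$ attains this value asymptotically. In contrast, $\rho(-\mathbf B)=\Theta(n^{-1/3})$, and no objective of bounded range has a better order. Design therefore improves the radius by a factor $n^{1/3-o(1)}$, but cannot keep it bounded away from zero.

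The upper bound comes from two conflicting requirements on the spectrum of $\mathbf M$. States with skewed line angles require a large weight on slowly varying modes. States with a sharp step in the angle limit that weight. The two requirements are compatible only if $\gamma^3n^{(4/\pi-o(1))\gamma}$ stays bounded.

The results are asymptotic, and we make no numerical claim for a particular $n$. They do not cover lossy lines, PQ buses, or objectives chosen after the measured values are seen.

### C. Related Work

The closest work is [1], whose dual characterization of the recovery region is our starting point. The paper [2] extends the method to polynomial equations. Cifuentes, Agarwal, Parrilo and Thomas [3] give a general theory of local exactness of SDP relaxations, with quantitative sufficient conditions. These works certify recovery near nominal points. We know of no published bound on the radius that holds for all objectives, and of no published determination of the optimal radius on a growing family of networks.

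Other measurements lead to different behavior. If magnitudes and the active flows on a spanning tree are measured, then [4] recovers the states of a lossless network with line angles below $90^\circ$, under a nondegeneracy condition. Our result rules out a comparable guarantee when injections replace line flows. The paper [5] certifies angle estimates through phase synchronization. Laplacian objectives with iteratively chosen line weights appear in [6], and examples of inexact relaxations of optimal power flow appear in [7]. Loop flows on rings are studied in [8].

Several of our tools are borrowed. Averaging an SDP over its symmetry group is standard [9]. Testing a state on a ring against a slow phase twist is Bloch's argument on persistent currents [10]. The choice of an exponent near $1/2$ is motivated by the fact that the $H^{1/2}$ seminorm controls signed area and winding number [11]. The kernel of the discrete fractional Laplacian is taken from [12].

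### D. Notations

The imaginary unit is $\mathrm i$, a bar denotes conjugation, and $\langle\mathbf A,\mathbf W\rangle=\operatorname{trace}(\mathbf A^*\mathbf W)$. Vectors on the ring are indexed by $\mathbb Z_n$. We write $\mathbf x\circ\mathbf y$ for the entrywise product, $\operatorname{av}(\mathbf x)=\frac1n\sum_kx_k$, $(\mathbf S\mathbf x)_k=x_{k+1}$, and $\nabla=\mathbf S-\mathbf I$.

Let $\Xi$ be the set of multiples of $2\pi/n$ in $(-\pi,\pi]$, and put

$$\hat x(\xi)=\sum_kx_ke^{-\mathrm ik\xi},\qquad \lambda(\xi)=|e^{\mathrm i\xi}-1|.$$

On $[-\pi,\pi]$ we have $2|\xi|/\pi\le\lambda(\xi)\le|\xi|$. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute, unless a dependence on $\varepsilon$ is stated. They may change from line to line.

## II. Preliminaries

### A. Semidefinite Relaxation

Consider a connected lossless network with line susceptances $b_{kj}>0$ and reference bus $0$. Define $p_k(\mathbf W)=\sum_{j}b_{kj}\operatorname{Im}W_{kj}$, where $j$ runs over the neighbors of $k$. For the state $\mathbf v=e^{\mathrm i\boldsymbol\theta}$, the number $p_k(\mathbf v\mathbf v^*)$ is the active injection at bus $k$. The relaxation of [1] is

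$$\begin{aligned}
\underset{\mathbf W\succeq0}{\text{minimize}}\quad&\langle\mathbf M,\mathbf W\rangle\\
\text{subject to}\quad&W_{kk}=1&&\text{for all }k,\\
&p_k(\mathbf W)=p_k(\mathbf v\mathbf v^*)&&\text{for all }k\ne0 .
\end{aligned}\tag{1}$$

**Definition 1.** *The state $\mathbf v$ is recovered if $\mathbf v\mathbf v^*$ is the unique solution of (1). The recovery radius $\rho(\mathbf M)$ is the supremum of all $\gamma\in(0,\pi/4)$ such that $e^{\mathrm i\boldsymbol\theta}$ is recovered whenever $\|\boldsymbol\theta\|_\infty\le\gamma$. It is zero if no such $\gamma$ exists.*

Let $\mathcal A$ be the real span of the Hermitian constraint matrices of (1). The next lemma is a variant of [1, Proposition 2].

**Lemma 1.** *Let $\mathbf v=e^{\mathrm i\boldsymbol\theta}$ with $\|\boldsymbol\theta\|_\infty<\pi/4$. There is a unique $\mathbf H_{\boldsymbol\theta}\in\mathbf M+\mathcal A$ with $\mathbf H_{\boldsymbol\theta}\mathbf v=\mathbf 0$. If $\mathbf v$ is recovered, then $\mathbf H_{\boldsymbol\theta}\succeq0$. If $\mathbf H_{\boldsymbol\theta}\succeq0$ and its null space is spanned by $\mathbf v$, then $\mathbf v$ is recovered.*

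The proofs of all statements in Sections II–IV are collected in Section V.

### B. Ring Networks

From now on, unless stated otherwise, the network is the ring on $\mathbb Z_n$ with unit susceptances. Its Laplacian is $\mathbf L=\nabla^{\mathrm T}\nabla$, so $-\mathbf B=\mathbf L$ and $\mathbf Y^*\mathbf Y=\mathbf L^2$. The line angles are $\boldsymbol\delta=\nabla\boldsymbol\theta$.

The injections $p_k=\sin\delta_{k-1}-\sin\delta_k$ determine the numbers $\sin\delta_k$ up to a common additive constant. If $\|\boldsymbol\theta\|_\infty<\pi/4$, then $\sum_k\delta_k=0$ is a strictly monotone equation for that constant. The PF problem can therefore be solved by bisection in this range.

On the ring, $\mathcal A$ consists of the matrices of the forms

$$\mathbf y\mapsto\sum_k\nu_k|y_k|^2-2\sum_k\mu_k\operatorname{Im}(\bar y_ky_{k+1}),\qquad\boldsymbol\nu,\boldsymbol\mu\in\mathbb R^n,\quad\sum_k\mu_k=0.\tag{2}$$

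**Lemma 2.** *Let $\|\boldsymbol\theta\|_\infty<\pi/4$, and let $\boldsymbol\varphi\in\mathbb R^n$ be the unique solution of*

$$\varphi_{k-1}-\varphi_k=\operatorname{Im}\big(\bar v_k(\mathbf M\mathbf v)_k\big),\qquad\sum_k\varphi_k\sec\delta_k=0.\tag{3}$$

*Then $Q_{\boldsymbol\theta}(\mathbf x):=(\mathbf v\circ\mathbf x)^*\mathbf H_{\boldsymbol\theta}(\mathbf v\circ\mathbf x)$ is given by*

$$\begin{aligned}
Q_{\boldsymbol\theta}(\mathbf x)={}&(\mathbf v\circ\mathbf x)^*\mathbf M(\mathbf v\circ\mathbf x)-\sum_k\operatorname{Re}\big(\bar v_k(\mathbf M\mathbf v)_k\big)|x_k|^2\\
&+\sum_k\varphi_k\tan\delta_k\,|(\nabla\mathbf x)_k|^2-2\sum_k\varphi_k\operatorname{Im}(\bar x_kx_{k+1}).
\end{aligned}\tag{4}$$

### C. Reduction to Circulant Objectives

**Definition 2.** *Let $0<\gamma<\pi/4$. A Hermitian matrix $\mathbf M$*

- *is $\gamma$-admissible if $\mathbf M\notin\mathcal A$ and $\mathbf H_{\boldsymbol\theta}\succeq0$ whenever $\|\boldsymbol\theta\|_\infty\le\gamma$;*
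- *is normalized if it is real, circulant and positive semidefinite, has unit diagonal, and satisfies $\mathbf M\mathbf 1=\mathbf 0$;*
- *has range $d\ge1$ if $M_{kj}=0$ whenever $k$ and $j$ are at ring distance greater than $d$.*

**Lemma 3.** *If $0<\gamma<\rho(\mathbf M)$, then $\mathbf M$ is $\gamma$-admissible. If a $\gamma$-admissible matrix of range $d$ exists, then a normalized one of range $d$ exists.*

For a normalized matrix, write $M_r=M_{k,k+r}$ and $m(\xi)=\sum_rM_re^{\mathrm ir\xi}$. The symbol $m$ is even and nonnegative on $\Xi$, has average one, and vanishes at $0$. Also $|M_r|\le1$.

Let $\tau$ be the measure with mass $m(\xi)/(n\lambda(\xi)^2)$ at each $\xi\in\Xi\setminus\{0\}$, and put $w_k=\int e^{-\mathrm ik\xi}\,d\tau$. The sequence $\mathbf w$ is real and even, with zero sum. Moreover,

$$\int\lambda^2d\tau=1,\qquad M_k=2w_k-w_{k-1}-w_{k+1},\qquad|w_k|\le w_0,\qquad w_0-w_k\le k^2/2.\tag{5}$$

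In particular, $\mathbf M\mathbf x=\nabla^{\mathrm T}(\mathbf w*\nabla\mathbf x)$, where $*$ is cyclic convolution, and $\mathbf x^*\mathbf M\mathbf x=\int\lambda^2|\hat x|^2d\tau$.

## III. Limits on the Recovery Region

### A. Arbitrary Objectives

The first necessary condition bounds the symbol from below at low frequencies.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. If $n\ge20$, $\gamma\le c_0$, and $\mathbf M$ is normalized and $\gamma$-admissible, then*

$$m(\xi)\ge c_0\gamma^3|\xi|\qquad\text{for all }\xi\in\Xi\text{ with }|\xi|\le c_0\gamma^2.\tag{6}$$

The second bounds the symbol from above, on average.

**Proposition 2.** *Fix $\varepsilon\in(0,1/8]$. Let $\gamma$ be small enough and $n$ large enough, each in terms of $\varepsilon$ only. Put*

$$\beta=(1-4\varepsilon)\frac{4\gamma}{\pi},\qquad N=\lfloor\varepsilon n/4\rfloor,\qquad D(\xi)=\min\{N,1/|\xi|\}.$$

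*Then every normalized $\gamma$-admissible matrix satisfies*

$$w_0\le\frac C\gamma,\qquad\int D(\xi)^\beta\,d\tau\le\frac{C_\varepsilon}{\gamma}.\tag{7}$$

Together, they limit every objective.

**Theorem 1.** *For every $\eta>0$ and all sufficiently large $n$, no matrix on the $n$-bus ring is $\gamma$-admissible with $\gamma=(3\pi/4+\eta)\ln\ln n/\ln n$. Consequently, uniformly over all Hermitian $\mathbf M$,*

$$\rho(\mathbf M)\le\Big(\frac{3\pi}4+o(1)\Big)\frac{\ln\ln n}{\ln n}.\tag{8}$$

**Remark 1.** Since $|e^{\mathrm i\theta}-1|\le|\theta|$, the neighborhood in [1, Theorem 1] cannot contain an $\ell_\infty$ ball about $\mathbf 1$ of size-independent radius, whatever the objective. The bound also applies to exact recovery by the penalized estimator of [1], for every penalty and weight. Indeed, if $\mathbf v\mathbf v^*$ with zero residual is the unique solution of that estimator on noiseless data, then $\mathbf v\mathbf v^*$ is the unique solution of (1).

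### B. Local Objectives and Meshed Networks

**Theorem 2.** *On the $n$-bus ring, every Hermitian matrix of range $d$ satisfies*

$$\rho(\mathbf M)\le C\min\big\{d\,n^{-1/3},\ (d/n)^{1/4}\big\}.$$

*Moreover, $\rho(-\mathbf B)\ge c\,n^{-1/3}$.*

Thus $-\mathbf B$ has the best order among objectives of bounded range. A radius of $n^{-o(1)}$ requires coupling buses that are $n^{1-o(1)}$ lines apart.

**Corollary 1.** *Consider (1) on a connected lossless network whose buses are partitioned into nonempty layers indexed by $\mathbb Z_n$. Suppose that every line lies within a layer or joins consecutive layers. Suppose also that each bus has the same total susceptance to the next layer as to the previous one. Then (8) holds for every objective, uniformly over such networks, with $n$ the number of layers.*

Examples are the torus grids with unit susceptances, and the ring with arbitrary lossless subnetworks, each attached at a single bus.

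## IV. An Asymptotically Optimal Objective

Propositions 1 and 2 suggest a symbol of the form $|\xi|^{1+\beta}$ with $\beta$ slightly above $4\gamma/\pi$. The next result shows that such a symbol works.

**Proposition 3.** *Let $0<\gamma\le\beta\le1/2$ and $0<\varepsilon\le1/2$, and let $\mathbf M=\mathbf L^{(1+\beta)/2}$ on the $n$-bus ring. For all $\|\boldsymbol\theta\|_\infty\le\gamma$ and $\mathbf x\in\mathbb C^n$,*

$$Q_{\boldsymbol\theta}(\mathbf x)\ge\Big(1-\frac{4\gamma}{(1-\varepsilon)\pi\beta}-\frac{C\gamma}{\varepsilon^{2}}-C\gamma^3n^\beta\Big)\,\mathbf x^*\mathbf M\mathbf x.\tag{9}$$

**Theorem 3.** *On the $n$-bus ring, let*

$$\beta_n=\frac{3\ln\ln n-6\ln\ln\ln n}{\ln n},\qquad\mathbf M^{(n)}=(-\mathbf B)^{(1+\beta_n)/2}.$$

*As $n\to\infty$, both $\rho(\mathbf M^{(n)})$ and $\sup_{\mathbf M}\rho(\mathbf M)$ equal*

$$\Big(\frac{3\pi}4+o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

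The matrix $\mathbf M^{(n)}$ is positive semidefinite, and its null space is spanned by $\mathbf 1$. It therefore belongs to the class of objectives in [1, Assumption 2].

## V. Proofs

### A. Dual Certificates

*Proof of Lemma 1:* Let the network have $n'$ buses. In polar coordinates, the Jacobian of the $2n'-1$ measurements at $\mathbf v$ is block triangular. One diagonal block is $2\mathbf I$. The other is the reduced Laplacian with the positive weights $b_{kj}\cos(\theta_k-\theta_j)$. Hence the Jacobian has rank $2n'-1$.

Equivalently, the vectors $\mathbf A\mathbf v$, with $\mathbf A$ running over the constraint matrices, are linearly independent over $\mathbb R$. They lie in $\{\mathbf z:\operatorname{Im}(\mathbf v^*\mathbf z)=0\}$, which has real dimension $2n'-1$ and contains $\mathbf M\mathbf v$. This proves the existence and uniqueness of $\mathbf H=\mathbf H_{\boldsymbol\theta}$.

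Every feasible $\mathbf W$ satisfies $\langle\mathbf M,\mathbf W-\mathbf v\mathbf v^*\rangle=\langle\mathbf H,\mathbf W\rangle$. This gives the sufficient condition.

Now suppose that $\mathbf v$ is recovered, and fix a vector $\mathbf y$. By the implicit function theorem, for small $t>0$ there is $\mathbf u_t$, with $\|\mathbf u_t-\mathbf v\|/t$ bounded, such that $\mathbf u_t\mathbf u_t^*+t\,\mathbf y\mathbf y^*$ is feasible. Therefore

$$0\le(\mathbf u_t-\mathbf v)^*\mathbf H(\mathbf u_t-\mathbf v)+t\,\mathbf y^*\mathbf H\mathbf y .$$

Dividing by $t$ and letting $t\to0$ gives $\mathbf y^*\mathbf H\mathbf y\ge0$. □

*Proof of Lemma 2:* Write $\mathbf H_{\boldsymbol\theta}-\mathbf M$ in the form (2). Its $(k,k+1)$ entry is $\mathrm i\mu_k$. The equation $\mathbf H_{\boldsymbol\theta}\mathbf v=\mathbf 0$ reads

$$\bar v_k(\mathbf M\mathbf v)_k+\nu_k+\mathrm i\mu_ke^{\mathrm i\delta_k}-\mathrm i\mu_{k-1}e^{-\mathrm i\delta_{k-1}}=0.$$

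Its imaginary part, together with $\sum_k\mu_k=0$, is (3) with $\varphi_k=\mu_k\cos\delta_k$. The solution of (3) is unique because all secants are positive. The real part is

$$\nu_k=-\operatorname{Re}\big(\bar v_k(\mathbf M\mathbf v)_k\big)+\mu_k\sin\delta_k+\mu_{k-1}\sin\delta_{k-1}.\tag{10}$$

Substituting (10) and $\mathbf y=\mathbf v\circ\mathbf x$ into (2) gives (4). □

*Proof of Lemma 3:* The matrix $\mathbf I$ is feasible for the data of the flat state. If $\mathbf M\in\mathcal A$, then the objective is constant on the feasible set, so the flat state is not recovered. The first claim now follows from Lemma 1.

For the second claim, note that $\mathbf H_{\boldsymbol\theta}$ is linear in $\mathbf M$ and depends only on $\mathbf M+\mathcal A$. Replace $\mathbf M$ by $\mathbf H_{\mathbf 0}$. This matrix is nonzero, is positive semidefinite, annihilates $\mathbf 1$, and has range $d$.

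Both $\mathcal A$ and the set of states with $\|\boldsymbol\theta\|_\infty\le\gamma$ are invariant under rotations of the ring and under conjugation. Averaging $\mathbf M$ over these operations therefore preserves the conditions $\mathbf H_{\boldsymbol\theta}\succeq0$. It also preserves the range and the positive trace. The average is nonzero and annihilates $\mathbf 1$, so it is not in $\mathcal A$, by the uniqueness in Lemma 1. Rescaling makes it normalized. □

### B. Skewed States

*Proof of Proposition 1:* Let $Z_k$, $k\in\mathbb Z_n$, be independent, each equal to $-2$ with probability $1/3$ and to $1$ otherwise. Then $\mathbb EZ_k=0$ and $\mathbb EZ_k^3=-2$. Put

$$h_k=-Z_k+2Z_{k-1}+Z_{k-2},\qquad t=\gamma/8,\qquad\boldsymbol\theta=t\,\mathbf h .$$

Since $\|\boldsymbol\theta\|_\infty\le\gamma$, we always have $\mathbf H=\mathbf H_{\boldsymbol\theta}\succeq0$.

Write $v_k=z+u_k$ with $z=\mathbb Ev_k$. Then $|z|\le1$, $z=1+O(t^2)$, and $u_k=\mathrm ith_k+O(t^2)$. We will compute the expectation of (4) at a plane wave.

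*Step 1: an a priori bound.* As $\mathbf M$ is real, $|\mu_k|=|\operatorname{Im}H_{k,k+1}|\le(H_{kk}+H_{k+1,k+1})/2$. By (10),

$$\sum_k|\mu_k|\le\operatorname{trace}\mathbf H=n-\mathbf v^*\mathbf M\mathbf v+2\sum_k\mu_k\sin\delta_k\le n+4\gamma\sum_k|\mu_k|.$$

For $\gamma\le1/8$ this gives $\operatorname{av}(|\boldsymbol\varphi|)\le2$.

*Step 2: the mean of $\boldsymbol\varphi$.* Let $s_k=\sec\delta_k-1=\frac12t^2(\nabla\mathbf h)_k^2+O(t^4)$. By (3) and Step 1,

$$\operatorname{av}(\boldsymbol\varphi)=-\operatorname{av}(\boldsymbol\varphi\circ\mathbf s)=O(t^2).$$

The pair $(\boldsymbol\varphi,\mathbf s)$ is stationary under rotations. In particular, $X=\varphi_0-\operatorname{av}(\boldsymbol\varphi)$ has mean zero. With $\tilde s=s_0-\mathbb Es_0$, we obtain

$$\mathbb E\operatorname{av}(\boldsymbol\varphi)=-\mathbb E[\varphi_0s_0]=-\mathbb E[X\tilde s]+O(t^4).$$

Let $g_k=1-k/n$ for $1\le k\le n$. Then $\nabla\mathbf g=\mathbf e_0-\mathbf 1/n$, where $\mathbf e_0$ is the coordinate vector of bus $0$. Hence $X=\sum_kg_k(\varphi_{k-1}-\varphi_k)$ and $(\mathbf M\mathbf g)_j=w_{j-1}-w_j$. Using (3) and $\mathbf M\mathbf 1=\mathbf 0$,

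$$X=\operatorname{Im}\Big(\bar z\sum_j(w_{j-1}-w_j)u_j\Big)+\operatorname{Im}\sum_{k,j}g_kM_{kj}\bar u_ku_j .$$

The variables $\tilde s$, $u_k$ and $u_j$ are centered. The first depends only on $Z_{-2},\dots,Z_1$, and $u_k$ depends only on $Z_{k-2},Z_{k-1},Z_k$. Thus $\mathbb E[\tilde s\bar u_ku_j]$ vanishes unless $k$ and $j$ are both within distance $5$ of bus $0$. The double sum therefore contributes $O(t^4)$ to $\mathbb E[X\tilde s]$.

Similarly, $\mathbb E[\tilde su_j]$ and $\mathbb E[(\nabla\mathbf h)_0^2h_j]$ vanish unless $-2\le j\le3$. For those $j$, we have $w_{j-1}-w_j=O(1)$ by (5), and

$$\mathbb E[\tilde su_j]=\tfrac{\mathrm i}2t^3\,\mathbb E[(\nabla\mathbf h)_0^2h_j]+O(t^4).$$

Summation by parts gives

$$\mathbb E\operatorname{av}(\boldsymbol\varphi)=-\tfrac12t^3T_1+O(t^4),\qquad T_1=\sum_jw_j\,\mathbb E\big[(\nabla\mathbf h)_0^2(\nabla\mathbf h)_j\big].\tag{11}$$

*Step 3: the plane wave.* Take $x_k=e^{\mathrm ik\xi}$ with $0<\xi\in\Xi$. After division by $n$, the first line of (4) has expectation

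$$\sum_rM_r(e^{\mathrm ir\xi}-1)\,\mathbb E[\bar v_0v_r]=|z|^2m(\xi)+2\sum_{r=1}^2M_r\operatorname{Re}\big((e^{\mathrm ir\xi}-1)\,\mathbb E[\bar u_0u_r]\big).$$

Here $\mathbb E[\bar u_0u_r]=O(t^2)$, and its imaginary part is

$$\mathbb E\sin(\theta_r-\theta_0)=-\tfrac16t^3\,\mathbb E(h_r-h_0)^3+O(t^5).$$

By Step 1, the second line of (4), divided by $n$, is $O(\xi^2t)-2\sin\xi\,\operatorname{av}(\boldsymbol\varphi)$. Since $Q_{\boldsymbol\theta}(\mathbf x)\ge0$, (11) yields

$$0\le m(\xi)+\xi t^3(T_1+T_2)+O(\xi t^4+\xi^2t),\qquad T_2=\frac13\sum_{r=1}^2rM_r\,\mathbb E(h_r-h_0)^3.\tag{12}$$

*Step 4: the sign of the cubic term.* As linear forms in consecutive variables $Z_j$, the differences $h_1-h_0$ and $h_2-h_0$ have coefficients $(-1,3,-1,-1)$ and $(-1,2,2,-2,-1)$. The sums of their cubes are $24$ and $6$. Hence $T_2=-2(8M_1+4M_2)$.

With $\mathbf a=(-1,3,-1,-1)$, independence and (5) give

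$$T_1=-2\sum_{k,l}a_k^2a_lw_{k-l}=-2(24w_0-14w_1-8w_2-2w_3)=-2(18M_0+12M_1+2M_2).$$

Therefore

$$T_1+T_2=-2(18M_0+20M_1+6M_2)=-\frac2n\sum_{\zeta\in\Xi}m(\zeta)\big(12\cos^2\zeta+20\cos\zeta+12\big).$$

Since $12y^2+20y+12\ge11/3$ for all real $y$, we get $T_1+T_2\le-22/3$. If $t$ and $\xi/t^2$ are below a small absolute constant, then (12) gives $m(\xi)\ge\xi t^3$. As $m$ is even, (6) follows. □

### C. Step States

*Proof of Proposition 2:*

*Step 1: the inequality given by a step.* For $N+2\le\ell\le n$, let $\sigma_k=1$ for $1\le k\le\ell$ and $\sigma_k=-1$ at the other buses. Take $\boldsymbol\theta=\gamma\boldsymbol\sigma$. Then $\mathbf v=\cos\gamma\,\mathbf 1+\mathrm i\sin\gamma\,\boldsymbol\sigma$, and

$$\bar v_k(\mathbf M\mathbf v)_k=\sin\gamma\,(\sigma_k\sin\gamma+\mathrm i\cos\gamma)(\mathbf M\boldsymbol\sigma)_k .$$

Since $\nabla\boldsymbol\sigma=2(\mathbf e_0-\mathbf e_\ell)$, the vector

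$$\varphi_k=\sin2\gamma\,(w_k-w_{k-\ell})$$

satisfies the first equation in (3). It also satisfies the second. Indeed, $\sum_k\varphi_k=0$ and $\varphi_0+\varphi_\ell=0$, while $\delta_0=-\delta_\ell$ and all other line angles vanish.

Let $\mathbf x$ be supported on $\{2,\dots,N+1\}$. Then $\mathbf v\circ\mathbf x=e^{\mathrm i\gamma}\mathbf x$, and the term with $\tan\delta_k$ in (4) vanishes. On the support of $\mathbf x$ we have $\operatorname{Re}(\bar v_k(\mathbf M\mathbf v)_k)=\tan\gamma\,(\varphi_{k-1}-\varphi_k)$. Hence $Q_{\boldsymbol\theta}(\mathbf x)=\mathbf x^*\mathbf M\mathbf x-\sum_k\varphi_kq_k$, where

$$q_k=2\operatorname{Im}(\bar x_kx_{k+1})+\tan\gamma\,\big(|x_{k+1}|^2-|x_k|^2\big).$$

Let $\chi(\xi)$ be the average of $e^{\mathrm i\ell\xi}$ over $N+2\le\ell\le n$. For $\xi\in\Xi\setminus\{0\}$ and large $n$, we have $|\chi(\xi)|\le(N+1)/(n-N-1)\le\varepsilon$. Averaging $Q_{\boldsymbol\theta}(\mathbf x)\ge0$ over $\ell$ gives

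$$\int\lambda^2|\hat x|^2\,d\tau\ \ge\ \sin2\gamma\int\operatorname{Re}\big((1-\chi)\hat q\big)\,d\tau.\tag{13}$$

*Step 2: the total mass.* Take $x_2=1$, $x_3=\mathrm i$, and all other entries zero. The left side of (13) equals $2$. The nonzero entries of $\mathbf q$ are $(q_1,q_2,q_3)=(\tan\gamma,2,-\tan\gamma)$. For $\tan\gamma\le1/8$,

$$\operatorname{Re}\big((1-\chi)\hat q\big)\ge2\cos2\xi-2\varepsilon-4\tan\gamma\ge1-4\lambda^2 .$$

Thus $2\ge\sin2\gamma\,(w_0-4)$, which proves the first bound in (7).

*Step 3: wave packets at all scales.* From here on, constants may depend on $\varepsilon$. Fix a smooth real function $a$, compactly supported in $(0,1)$, with $\int a^2=1$. Put $f(y)=K^{-1/2}e^{\mathrm iKy}a(y)$, so that $\int\operatorname{Im}(\bar ff')=1$. Define

$$\hat f(t)=\int f(y)e^{-\mathrm ity}dy,\qquad\psi(t)=\tfrac12\big(|\hat f(t)|^2+|\hat f(-t)|^2\big).$$

By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int_0^\infty t\,\psi(t)\,dt\le\pi\|f\|_2\|f'\|_2$. The right side tends to $\pi$ as $K\to\infty$. Fix $K$ so that it is less than $\pi(1+\varepsilon)$. By dominated convergence, for small $\gamma$,

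$$\int_0^\infty t\,\psi(t)\,dt\le\pi(1+\varepsilon),\qquad\int_0^\infty t^{1+\beta}\psi(t)\,dt\le\pi(1+\varepsilon).\tag{14}$$

For real $R\in[1,N]$ and $s\in[0,1)$, the vector $x_k=f((k-2+s)/R)$ is supported on $\{2,\dots,N+1\}$. We apply (13) to it, average over $s$, and integrate against $R^{\beta-1}dR$ on $[1,N]$. Write $I=\int D^\beta d\tau$.

*Step 4: the left side.* The function $s\mapsto\sum_{k\in\mathbb Z}f((k+s)/R)e^{-\mathrm i(k+s)\xi}$ has period one and modulus $|\hat x(\xi)|$. Its Fourier coefficients are $R\hat f(R(\xi+2\pi l))$. Hence

$$\int_0^1|\hat x(\xi)|^2ds=R^2\sum_{l\in\mathbb Z}|\hat f(R(\xi+2\pi l))|^2 .$$

Since $\tau$ is even modulo $2\pi$, we may replace $|\hat f|^2$ by $\psi$ when integrating against $\tau$. The term $l=0$ satisfies

$$\lambda(\xi)^2\int_1^NR^{1+\beta}\psi(R\xi)\,dR\le\pi(1+\varepsilon)\min\{N^\beta,|\xi|^{-\beta}\},$$

by the first and second bounds in (14), respectively. The terms with $l\ne0$ total at most $C\lambda^2\sum_{l\ne0}|\xi+2\pi l|^{-2-\beta}\le C\lambda^2$. The integrated left side of (13) is therefore at most

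$$\pi(1+\varepsilon)I+C.\tag{15}$$

*Step 5: the right side.* Now let $q_k$ denote the average over $s$. Then $q_k=\int_0^1G((k-2+s)/R)\,ds$, where

$$G(y)=2\operatorname{Im}\big(\bar f(y)f(y+1/R)\big)+\tan\gamma\,\big(|f(y+1/R)|^2-|f(y)|^2\big).$$

The function $G$ is supported in $[-1/R,1]$. Taylor's formula gives $|G|+|G'|\le C/R$ and $R\int G=2+O(1/R)$. Thus $\mathbf q$ is supported on $1\le k\le R+2$, and

$$|q_k|\le C/R,\qquad|q_{k+1}-q_k|\le C/R^2,\qquad\sum_kq_k=2+O(1/R).$$

It follows that $\hat q(\xi)=2+O(1/R+R|\xi|)$. Summation by parts also gives $|\hat q(\xi)|\le C/(R|\xi|)$. Therefore

$$\operatorname{Re}\big((1-\chi)\hat q\big)\ge2(1-\varepsilon)\mathbb 1_{\{R|\xi|\le1\}}-\frac CR-C\min\Big\{R|\xi|,\frac1{R|\xi|}\Big\}.$$

We have $D\ge1/\pi$ and may assume $\beta\le1/2$. The integral of the right side against $R^{\beta-1}dR$ on $[1,N]$ is then at least $2(1-\varepsilon)(D^\beta-1)/\beta-CD^\beta$. Comparison with (15) gives

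$$\pi(1+\varepsilon)I+C\ \ge\ \frac{2(1-\varepsilon)\sin2\gamma}{\beta}\,(I-w_0)-C\gamma I .$$

As $\gamma\to0$, the fraction tends to $\pi(1-\varepsilon)/(1-4\varepsilon)\ge\pi(1+3\varepsilon)$. For small $\gamma$ we conclude that $\pi\varepsilon I\le C+Cw_0$. Step 2 completes the proof. □

### D. Upper Bounds on the Radius

*Proof of Theorem 1:* Fix $\varepsilon\in(0,1/8]$ and put

$$\gamma=\frac{3\pi}{4(1-4\varepsilon)}\cdot\frac{\ln\ln n}{\ln n}.$$

The exponent $\beta$ of Proposition 2 then satisfies $n^\beta=(\ln n)^3$. Suppose that a $\gamma$-admissible matrix exists. By Lemma 3 we may take it to be normalized.

For large $n$, (6) applies to every $\xi\in\Xi$ with $1/N\le\xi\le n^{-1/2}$. Comparing the sum over these frequencies with an integral, we get

$$\int D^\beta d\tau\ge\frac{c_0\gamma^3}n\sum_{1/N\le\xi\le n^{-1/2}}\xi^{-1-\beta}\ge\frac{c_0\gamma^3}{2\pi\beta}\Big((N/8)^\beta-n^{\beta/2}\Big)\ge c\,\gamma^2n^\beta$$

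for large $n$. By (7), $\gamma^3n^\beta\le C_\varepsilon$. But $\gamma^3n^\beta\ge(\ln\ln n)^3$, which is a contradiction for large $n$.

Admissibility is preserved when $\gamma$ decreases, and $\varepsilon$ is arbitrary. This proves the first assertion. Lemma 3 then gives (8). □

*Proof of the upper bound in Theorem 2:* Since $\rho\le\pi/4$, we may assume that $n$ is large and $d<n/2$. For the same reason, and by Lemma 3, it suffices to bound $\gamma$ when $\gamma$ is below a small absolute constant and $\mathbf M$ is normalized, $\gamma$-admissible and of range $d$.

First, $m(\xi)=\sum_{|r|\le d}M_r(\cos r\xi-1)\le d^3\xi^2$.

Second, by (5), $w_k$ is affine on $d\le k\le n-d$. It is constant there because $w_d=w_{n-d}$. For $\xi\ne0$, the bound (7) with $\varepsilon=1/8$ then gives

$$\frac{m(\xi)}{\lambda(\xi)^2}=\sum_{|k|<d}(w_k-w_d)e^{\mathrm ik\xi}\le4dw_0\le\frac{Cd}\gamma .$$

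Take $\xi=2\pi/n$. If $\xi>c_0\gamma^2$, then $\gamma\le Cn^{-1/2}$. Otherwise, (6) gives $\gamma^3\le Cn^{-1}\min\{d^3,d/\gamma\}$. Either case implies the claim. □

*Proof of Corollary 1:* Let $\mathbf P$ be the zero–one matrix that copies the entry $y_k$ of $\mathbf y\in\mathbb C^n$ to all buses in layer $k$. By the balance assumption, the injection of $\mathbf P\mathbf y$ at a bus in layer $k$ is a fixed multiple of the ring injection $p_k(\mathbf y\mathbf y^*)$. Hence $\mathbf A\mapsto\mathbf P^*\mathbf A\mathbf P$ maps the constraint span of the network into that of the ring.

Let $0<\gamma<\rho(\mathbf M)$ and $\mathbf M'=\mathbf P^*\mathbf M\mathbf P$. For $\|\boldsymbol\theta\|_\infty\le\gamma$, Lemma 1 shows that the ring certificate of $\mathbf M'$ at $\boldsymbol\theta$ is $\mathbf P^*\mathbf H_{\mathbf P\boldsymbol\theta}\mathbf P\succeq0$.

Suppose that $\mathbf M'$ lies in the constraint span of the ring. Then uniqueness gives $\mathbf P^*\mathbf H_{\mathbf 0}\mathbf P=\mathbf 0$. The matrix $\mathbf P\mathbf P^*$ is real with unit diagonal, so it is a second optimal solution for the flat state. This contradicts $\rho(\mathbf M)>0$. Thus $\mathbf M'$ is $\gamma$-admissible, and Theorem 1 applies. □

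### E. Lower Bounds on the Radius

Consider an objective $\mathbf M=\sum_{r\ge1}c_r(2\mathbf I-\mathbf S^r-\mathbf S^{-r})$ with $c_r\ge0$ and $\sum_rrc_r<\infty$. Define

$$F_{k,r}=c_r\sin(\theta_{k+r}-\theta_k),\qquad\Phi_k=\sum_{r\ge1}\sum_{j=0}^{r-1}F_{k-j,r}.$$

Then $\Phi_{k-1}-\Phi_k=\sum_r(F_{k-r,r}-F_{k,r})=\operatorname{Im}(\bar v_k(\mathbf M\mathbf v)_k)$. By (3),

$$\varphi_k=\Phi_k+J,\qquad J=-\frac{\sum_k\Phi_k\sec\delta_k}{\sum_k\sec\delta_k}.\tag{16}$$

The first line of (4) equals

$$\sum_{k,r}\Big(c_r\cos(\theta_{k+r}-\theta_k)|x_{k+r}-x_k|^2+2F_{k,r}\operatorname{Im}(\bar x_kx_{k+r})\Big).$$

Let $A_{k,r}$ be twice the signed area of the polygon with vertices $x_k,\dots,x_{k+r}$:

$$A_{k,r}=\sum_{j=0}^{r-1}\operatorname{Im}(\bar x_{k+j}x_{k+j+1})-\operatorname{Im}(\bar x_kx_{k+r}).$$

The terms of (4) that involve $\operatorname{Im}$ add up to $-2\sum_{k,r}F_{k,r}A_{k,r}-2J\sum_k\operatorname{Im}(\bar x_kx_{k+1})$. For $\|\boldsymbol\theta\|_\infty\le\gamma$ we have $|F_{k,r}|\le2\gamma c_r$. Using also $|\sin\xi|\le\lambda(\xi)$, we obtain

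$$Q_{\boldsymbol\theta}(\mathbf x)\ge\cos2\gamma\ \mathbf x^*\mathbf M\mathbf x-\|\boldsymbol\varphi\|_\infty\tan2\gamma\ \mathbf x^*\mathbf L\mathbf x-4\gamma\sum_{k,r}c_r|A_{k,r}|-\frac{2|J|}n\sum_{\xi\in\Xi}\lambda(\xi)|\hat x(\xi)|^2.\tag{17}$$

*Proof of the lower bound in Theorem 2:* For $\mathbf M=\mathbf L$, only $c_1=1$ is nonzero, $A_{k,1}=0$, and $\Phi_k=\sin\delta_k$. Let $\gamma\le1/2$. Since $\sum_k\delta_k=0$, (16) gives $J=O(\gamma^3)$. Also $\lambda(\xi)\ge4/n$ on $\Xi\setminus\{0\}$. Thus (17) gives

$$Q_{\boldsymbol\theta}(\mathbf x)\ge(1-C\gamma^2-C\gamma^3n)\,\mathbf x^*\mathbf L\mathbf x.$$

The factor is positive for $\gamma\le cn^{-1/3}$, and Lemma 1 applies. □

For the fractional objective, we need an area estimate whose leading constant is sharp.

**Lemma 4.** *For each $r\ge1$ there is a function $P_r$ such that*

$$\sum_k|A_{k,r}|\le\frac1n\sum_{\xi\in\Xi}P_r(\xi)|\hat x(\xi)|^2\qquad\text{for all }\mathbf x\in\mathbb C^n.$$

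*With $\lambda=\lambda(\xi)$ and any $\varepsilon\in(0,1)$, it satisfies*

$$P_r(\xi)\le\frac{(r\lambda)^2}2,\qquad P_r(\xi)\le\frac{r\lambda}{1-\varepsilon}+\frac8{\varepsilon^2}\sqrt{r\lambda}.$$

*Proof.* Put $z_j=(\nabla\mathbf x)_{k+j}$ for $0\le j<r$. Then

$$A_{k,r}=\sum_{j<l}\operatorname{Im}(\bar z_jz_l)=\frac1{2\mathrm i}\sum_{j,l}\operatorname{sgn}(l-j)\,\bar z_jz_l .$$

Let $\Omega$ be the set of the $r$ odd multiples of $\pi/r$ in $(-\pi,\pi]$. For $\omega\in\Omega$ we have $e^{\mathrm ir\omega}=-1$, and so

$$\sum_{l=0}^{r-1}\operatorname{sgn}(l-j)e^{\mathrm il\omega}=e^{\mathrm ij\omega}\sum_{l=1}^{r-1}e^{\mathrm il\omega}=\mathrm i\cot(\omega/2)\,e^{\mathrm ij\omega}.$$

The orthonormal vectors $r^{-1/2}(e^{\mathrm ij\omega})_j$ therefore diagonalize the form. Its eigenvalues $\frac12\cot(\omega/2)$ have modulus at most $1/\lambda(\omega)$. Hence

$$|A_{k,r}|\le\sum_{\omega\in\Omega}\frac1{r\lambda(\omega)}\Big|\sum_{j=0}^{r-1}z_je^{-\mathrm ij\omega}\Big|^2 .$$

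Summing over $k$ and using Parseval's identity gives the first assertion, with

$$P_r(\xi)=r\lambda^2\sum_{\omega\in\Omega}\frac{\alpha_\omega}{\lambda(\omega)},\qquad\alpha_\omega=\frac1{r^2}\Big|\sum_{j=0}^{r-1}e^{\mathrm ij(\xi-\omega)}\Big|^2 .$$

The weights $\alpha_\omega$ sum to one and satisfy $\alpha_\omega\le4/(r\lambda(\xi-\omega))^2$. If $|\omega|=j\pi/r$, then $\lambda(\omega)\ge2j/r\ge2/r$. This proves the first bound on $P_r$.

For the second bound, the terms with $\lambda(\omega)\ge(1-\varepsilon)\lambda$ contribute at most $r\lambda/(1-\varepsilon)$. For the other terms, the triangle inequality gives $\lambda(\xi-\omega)\ge\varepsilon\lambda$. They contribute at most

$$\frac4{\varepsilon^2r}\sum_{\lambda(\omega)<\lambda}\frac1{\lambda(\omega)}\le\frac4{\varepsilon^2}\sum_{1\le j\le r\lambda}\frac1j\le\frac8{\varepsilon^2}\sqrt{r\lambda}.\qquad\square$$

*Proof of Proposition 3:* For $0<s<1$ and real $\xi$, the kernel formula of [12] states that $\lambda(\xi)^{2s}=\sum_{r\ge1}c_r(2-2\cos r\xi)$, where

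$$c_r=\frac{\Gamma(2s+1)\sin\pi s}{\pi}\cdot\frac{\Gamma(r-s)}{\Gamma(r+1+s)}>0 .$$

Take $s=(1+\beta)/2$. By Stirling's formula, uniformly for $0<\beta\le1/2$,

$$c_r=\frac{1+O(\beta+1/r)}{\pi\,r^{2+\beta}},\qquad\sum_{r>y}rc_r\le\Big(\frac1{\pi\beta}+C\Big)y^{-\beta}\quad(y\ge1/2).\tag{18}$$

In particular, $\mathbf M$ has the form required for (17). We bound the three negative terms there.

*The areas.* Apply the first bound of Lemma 4 for $r\le1/\lambda$ and the second for $r>1/\lambda$. By (18),

$$\sum_rc_rP_r(\xi)\le\Big(\frac1{(1-\varepsilon)\pi\beta}+\frac C{\varepsilon^2}\Big)\lambda^{1+\beta}.$$

Since $\lambda^{1+\beta}$ is the symbol of $\mathbf M$, it follows that

$$4\gamma\sum_{k,r}c_r|A_{k,r}|\le\Big(\frac{4\gamma}{(1-\varepsilon)\pi\beta}+\frac{C\gamma}{\varepsilon^2}\Big)\mathbf x^*\mathbf M\mathbf x.\tag{19}$$

*The constant $J$.* By (18), $\sum_rrc_r\le C/\beta\le C/\gamma$, and hence $\|\boldsymbol\Phi\|_\infty\le C$. Replacing each sine in $\Phi_k$ by its argument changes $\Phi_k$ by $O(\gamma^3/\beta)=O(\gamma^2)$. The resulting linear function of $\boldsymbol\theta$ is a Fourier multiplier. It vanishes at $\xi=0$, and elsewhere it has modulus

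$$\frac1\lambda\sum_rc_r(2-2\cos r\xi)=\lambda^\beta\le2 .$$

By Parseval's identity and the Cauchy–Schwarz inequality, $\operatorname{av}(|\boldsymbol\Phi|)\le C\gamma$.

Next, let $\mathbf K=\sum_rrc_r(\mathbf S^r-\mathbf S^{-r})$. Termwise differentiation shows that its symbol is $\mathrm i\,\frac{d}{d\xi}\lambda^{1+\beta}$, which has modulus at most $3$. Since $\mathbf 1^{\mathrm T}\mathbf K=\mathbf 0$,

$$\Big|\sum_k\Phi_k\Big|=\big|(\cos\boldsymbol\theta-\mathbf 1)^{\mathrm T}\mathbf K\sin\boldsymbol\theta\big|\le\tfrac32n\gamma^3 .$$

As $\sec\delta_k=1+O(\gamma^2)$, (16) now gives $|J|\le C\gamma^3$. On $\Xi$ we have $\lambda\le n^\beta\lambda^{1+\beta}$. The last term of (17) is thus at most $C\gamma^3n^\beta\,\mathbf x^*\mathbf M\mathbf x$ in modulus.

*The remaining term.* The preceding bounds give $\|\boldsymbol\varphi\|_\infty\le C$, and $\mathbf L\preceq2\mathbf M$. The second term of (17) is therefore at most $C\gamma\,\mathbf x^*\mathbf M\mathbf x$ in modulus.

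Combining these estimates with (19) and $\cos2\gamma\ge1-2\gamma^2$ proves (9). □

*Proof of Theorem 3:* Fix $\varepsilon\in(0,1/2]$ and put $\gamma=(1-\varepsilon)^2\pi\beta_n/4$. For large $n$, we have $0<\gamma\le\beta_n\le1/2$. Since $n^{\beta_n}=(\ln n)^3/(\ln\ln n)^6$,

$$\gamma^3n^{\beta_n}\le\frac{27}{(\ln\ln n)^3}\to0 .$$

The factor in (9) therefore tends to $\varepsilon>0$. For large $n$ and all $\|\boldsymbol\theta\|_\infty\le\gamma$, the form $Q_{\boldsymbol\theta}$ is nonnegative and vanishes only on constant vectors. By Lemma 1, $\rho(\mathbf M^{(n)})\ge\gamma$.

As $\varepsilon$ is arbitrary and $\beta_n\sim3\ln\ln n/\ln n$, this proves the lower bound. Theorem 1 supplies the matching upper bound. □

## VI. Conclusion

We have determined how far the choice of a fixed linear objective can extend the small-angle guarantee of [1] on a uniform lossless ring with unit magnitudes and specified active injections. The best recovery radius is asymptotic to $(3\pi/4)\ln\ln n/\ln n$, and a fractional power of the Laplacian attains it asymptotically. Objectives of bounded range reach only the order $n^{-1/3}$. The impossibility bound carries over to the layered networks of Corollary 1. We have not determined the optimal radius for those networks, or for networks with losses or PQ buses.
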